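# The limits of strategy-proof approximation under lower quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hospital Residents problem with Lower Quotas when the acceptable pairs and the hospitals' preferences are public, but each resident privately orders her acceptable hospitals. Krishnaa, Limaye, Nasre and Nimbhorkar proved approximation guarantees for maximum size envy-free and relaxed stable matchings. We show that these guarantees are attained by strategy-proof mechanisms, and we bound how far such mechanisms can improve on them. Our lower bounds hold regardless of running time.

Let $\ell_1,\ell_2\ge3$ bound the list lengths of residents and hospitals. For envy-free matchings, the best strategy-proof ratio lies between $\ell_1-1$ and $\ell_1$ when quotas are at most one, and within an additive $2$ of $(\ell_1-1)(\ell_2-1)$ in general. With unbounded lists, every strategy-proof envy-free mechanism matches at most $\log_2 n+3$ residents in expectation on some instance where all $n$ can be matched without envy. These bounds allow randomization. For relaxed stable matchings, the ratio $3/2$ is optimal among deterministic strategy-proof mechanisms, and randomized ones cannot beat $(1+\sqrt2)/2$.

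## 1 Introduction

When hospitals need a minimum number of residents, there may be no stable matching that meets their needs. Krishnaa et al. [10] study two weaker requirements, envy-freeness and relaxed stability. For each, they give an approximation guarantee for the largest matching and a hardness bound of $21/19$. In applications the preference lists come from the residents, so an improved algorithm should also give them no reason to lie. This paper asks how much improvement is compatible with that requirement.

An instance of the Hospital Residents problem with Lower Quotas (HRLQ) is a bipartite graph $G=(\mathcal R\cup\mathcal H,E)$ of acceptable pairs, with $n=|\mathcal R|$ residents. Each hospital $h$ has quotas $[q^-(h),q^+(h)]$, and each vertex strictly orders its neighbours. A matching $M$ gives each resident $r$ at most one hospital $M(r)$, and each hospital $h$ a set $M(h)$ of at most $q^+(h)$ residents. Being unmatched is the worst outcome for a resident. The matching is *feasible* if $|M(h)|\ge q^-(h)$ for all $h$.

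A pair $(r,h)\in E$ *blocks* $M$ if $r$ prefers $h$ to $M(r)$, and $h$ has a vacant seat or prefers $r$ to a member of $M(h)$. A matching without blocking pairs is *stable*.

**Definition 1 (Envy-freeness and relaxed stability [10, 16]).** A resident $r$ *envies* $r'\in M(h)$ if $(r,h)\in E$, $r$ prefers $h$ to $M(r)$, and $h$ prefers $r$ to $r'$. A matching is *envy-free* if nobody envies anybody. It is *relaxed stable* if no unmatched resident is in a blocking pair and, for each $h$, at most $q^-(h)$ members of $M(h)$ are in blocking pairs.

**Mechanisms:** A *market* consists of the graph, the quotas and the hospitals' lists. It is public, and we assume that it has a feasible matching. A *profile* gives the residents' lists. A profile is *admissible* if it has a feasible envy-free matching.

An *envy-free mechanism* maps each admissible profile to a distribution over feasible envy-free matchings. A *relaxed stable mechanism* maps each profile to a distribution over feasible relaxed stable matchings. We write $M$ for the output, and $OPT(P)$ for the largest size of a feasible matching of the relevant kind at profile $P$. A mechanism has *ratio* $\alpha$ if $OPT(P)\le\alpha\,\mathbb E_P|M|$ always holds.

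**Definition 2 (Strategy-proofness).** A mechanism is *strategy-proof* if
$$\Pr\nolimits_P[M(r)\in S]\ \ge\ \Pr\nolimits_{P'}[M(r)\in S]$$
whenever two profiles $P,P'$ in its domain differ only in the list of $r$, and $S$ is an initial segment of her list in $P$.

Equivalently, truthful reporting maximizes her expected utility for every utility function consistent with her list. Applying the definition in both directions gives
$$\Pr\nolimits_P[M(r)\in S]=\Pr\nolimits_{P'}[M(r)\in S]\quad\text{if $S$ is an initial segment of both lists.}\tag{1}$$

**Why the graph is public:** Consider Fig. 1. Some $r_i$ is sent to $x$ with probability at least $1/2$. If she could delete $x$ from her list, relaxed stability would guarantee her $h_i$. So no relaxed stable mechanism is strategy-proof against deletions. Our lower bounds use only reorderings, and therefore also hold when richer misreports are allowed.

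$$
\begin{array}{ll}
r_1:\ h_1,\ x\qquad\qquad & [0,1]\ h_i:\ r_i\quad(i=1,2)\\
r_2:\ h_2,\ x & [1,1]\ x:\ r_1,\ r_2
\end{array}
$$

*Figure 1. A resident assigned to $x$ gains by declaring it unacceptable.*

**Our contributions:** Our lower bounds use no complexity assumption. They allow randomized mechanisms unless stated otherwise. Throughout, $\ell_1$ and $\ell_2$ bound the list lengths of residents and hospitals respectively.

**Results on envy-freeness:** A maximal envy-free matching is an $\ell_1$-approximation when quotas are at most one, and an $\ell_1\ell_2$-approximation in general [10, Theorem 6]. Our main result is that strategy-proof mechanisms can improve only the lower-order terms.

**Theorem 3.** *Fix $\ell_1,\ell_2\ge3$. No strategy-proof envy-free mechanism has ratio*

- *(I) less than $\ell_1-1$ on markets with quotas at most one;*
- *(II) less than $(\ell_1-1)(\ell_2-1)-2$ on markets with arbitrary quotas.*

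With long lists, the loss is exponential in the number of hospitals with a positive lower quota.

**Theorem 4.** *Let $q\ge1$ and $n\ge2q$. There is a market with $n$ residents and quotas at most one in which*

- *all hospitals follow one master list;*
- *exactly $q$ hospitals have a positive lower quota, and each of these lists two residents;*
- *every profile is admissible.*

*On this market, every strategy-proof envy-free mechanism has a profile with $OPT=n$ and*
$$\mathbb E|M|\le q+2+(n-2q)2^{-q}.$$
*For $q=\lfloor\log_2n\rfloor$ this is at most $\log_2n+3$.*

The parameterized algorithm of [10] solves these instances exactly in polynomial time, so the obstacle comes from incentives alone. The next theorem matches Theorem 3 up to additive constants, and the $\Omega(n/\log n)$ ratio of Theorem 4 up to a logarithmic factor.

**Theorem 5.** *The maximal envy-free matching algorithm of [11], run with residents proposing, is strategy-proof. It has ratio $\min\{n,(\ell_1-1)(\ell_2-1)+2\}$, and ratio $\ell_1$ when quotas are at most one.*

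**Results on relaxed stability:** Let $M_s$ be a stable matching when lower quotas are ignored. The algorithm of [10, Theorem 10] offers three guarantees: ratio $3/2$, size at least $|M_s|$, and at most $q^-(h)$ blocking residents at each $h$. We give a lower bound for each.

**Theorem 6.** *The following hold for strategy-proof relaxed stable mechanisms.*

- *(I) No deterministic mechanism has ratio less than $3/2$, already with three residents and quotas at most one.*
- *(II) No mechanism has ratio less than $(1+\sqrt2)/2\approx1.207$, already with three hospitals of arbitrary quotas.*
- *(III) For every $\varepsilon>0$, each mechanism has an instance with $OPT>|M_s|$ and $\mathbb E|M|\le|M_s|+\varepsilon(OPT-|M_s|)$.*
- *(IV) For every $n\ge3$, there is an instance with total lower quota $n-2$ and a feasible stable matching, on which every mechanism leaves $n-2$ residents with envy with probability one.*

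**Theorem 7.** *The $3/2$-approximation algorithm of [10] is strategy-proof, provided its initial matching and its order of evictions are fixed independently of the profile.*

| Problem | Guarantee in [10] | Strategy-proof upper bound | Strategy-proof lower bound |
|---|---|---|---|
| Envy-free, quotas $\le1$ | $\ell_1$ | $\ell_1$ | $\ell_1-1$ |
| Envy-free, any quotas | $\ell_1\ell_2$ | $(\ell_1-1)(\ell_2-1)+2$ | $(\ell_1-1)(\ell_2-1)-2$ |
| Envy-free, any lists | – | $n$ | $n/(\log_2n+3)$ |
| Relaxed stable | $3/2$ | $3/2$ | $3/2$ deterministic, $(1+\sqrt2)/2$ randomized |

*Table 1. Approximation ratios. The first two lower bounds assume $\ell_1,\ell_2\ge3$.*

**Related work:** Fragiadakis et al. [5] design strategy-proof mechanisms for lower quotas with complete lists. Yokoi [16] characterizes the admissible profiles. Later work on the problems of [10] treats parameterized complexity [12] and extends the $3/2$-approximation to ties [3, 13].

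The closest work on incentives is by Hamada, Miyazaki and Yanagisawa [8]. They determine the best deterministic strategy-proof ratios for maximum stable marriage with ties, without lower quotas; see [17] for an extension. Goko et al. [7] use strategy-proof algorithms to approximately satisfy lower quotas while keeping stability. Cho et al. [2] prove that strategy-proofness and envy-freeness conflict with weak efficiency axioms under downward closed constraints, a class that does not include lower quotas. To our knowledge, no strategy-proof lower bound on the ratio was known for the two problems studied here.

We borrow three ideas. Simulating comparators by preference lists is due to Subramanian [15]. Our averaging arguments resemble those for impartial selection [1]. Proving strategy-proofness through an auxiliary instance with dummy agents follows [8].

*Organization of the paper:* Section 2 proves the lower bounds for envy-freeness, and Section 3 the upper bounds. Section 4 treats relaxed stability. Section 5 lists open problems.

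## 2 Envy-freeness: Lower bounds

We repeatedly use one consequence of envy-freeness. If $h$ holds $r$, or a resident whom it ranks below $r$, then $r$ is matched to $h$ or to a hospital she prefers.

### 2.1 Preference lists of bounded length

The market contains $D$ large trees. Using the leaves of the $i$-th tree forces the mechanism to give a resident $z_i$ her first choice. A separate gadget, the *counter*, is feasible only if at least $K-1$ of the residents $z_i$ are assigned to it. Each $z_i$ can make herself unavailable to the counter by swapping her second and third choices.

If exactly $K-1$ of them are available, all other trees can be used. If $K$ are available, at most one of those $K$ gets her first choice. Strategy-proofness carries this scarcity over to the first situation.

Fix $K\ge2$ and put $D=K^2$. We first build the counter.

**Lemma 8.** *There is a collection of $[1,1]$ hospitals, including $p_1,\dots,p_D$, and of internal residents, with all lists of length at most three and the following properties.*

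- *(a) Internal residents list only these hospitals. The only other residents listed by these hospitals are $z_1,\dots,z_D$, and $z_i$ appears only at $p_i$.*
- *(b) The number of hospitals exceeds the number of internal residents by $K-1$.*
- *(c) For every $U\subseteq[D]$ with $|U|\ge K-1$, some matching fills all these hospitals, assigns $z_i$ to $p_i$ exactly for $i\in U$, and leaves no internal resident with envy.*

*Proof.* We create hospitals one at a time. Each internal resident ranks her hospitals in order of creation.

Given $U$, process the hospitals in that order. Each takes the best resident on its list who is still *free*, meaning not yet taken. For $i\notin U$, the resident $z_i$ is never free. If an internal resident prefers $h$ to her outcome, she was free when $h$ was processed, so $h$ took someone it prefers. Hence she has no envy.

Take a sorting network on $D$ wires, such as bubble sort. Each comparator replaces two bits by their OR and AND, and the network moves all ones to the first wires. We represent each wire by a resident whose list so far has length one. The wire has value one if she is free.

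For wire $i$, create $p_i$ with list $z_i,c_i$, where $c_i$ is a new resident. After $p_i$ is processed, $c_i$ is free exactly when $i\in U$.

For a comparator on wires represented by $e$ and $e'$, create new residents $o,o'$ and then the hospitals
$$g:\ e,\ e',\ o\qquad\text{and}\qquad g':\ e',\ o'.$$
After $g$ is processed, $o$ is free exactly when at least one of $e,e'$ was free. Moreover, $e'$ remains free exactly when both were free. After $g'$ is processed, $o'$ is therefore free exactly when both were free. Let $o$ and $o'$ represent the two outputs. The lists of $e$ and $e'$ now have lengths two and three, and are never extended again.

Finally, for each of the first $K-1$ output wires, create a hospital listing only that wire's resident. These hospitals are filled when $|U|\ge K-1$. Every other hospital was created together with exactly one new resident, who is free when it is processed. This gives (b) and (c), and (a) holds by construction. ∎

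**The trees:** Put $b=\ell_1-1\ge2$, fix a depth $d$, and choose the following parameters.

| | $k$ | Fillers per leaf | Upper quota of a leaf | $v$ |
|---|---|---|---|---|
| Part (I) | $1$ | $1$ | $1$ | $b$ |
| Part (II) | $\lfloor(\ell_2-1)/2\rfloor$ | $\ell_2-1$ | $\ell_2$ | $b(\ell_2-1)+1$ |

A *tree hospital* $y$ has quotas $[k,k]$. Its list consists of $k$ *owners*, then one *applicant*, then $k$ *reserves*. Each reserve lists only $y$. Each owner lists $b$ hospitals of her own, called her *children*, and then $y$.

The $i$-th tree has a root tree hospital $y_i$ at depth one, with applicant $z_i$. Suppose $y$ has depth less than $d$. Then the children of each owner of $y$ are new tree hospitals one level deeper, and she is their applicant.

If $y$ has depth $d$, the children of each owner are *leaves*. A leaf has lower quota zero and lists that owner followed by its own fillers. A filler lists only her leaf.

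Each tree has $A=k(kb)^{d-1}$ owners at depth $d$. Its tree hospitals have $T=\sum_{j=1}^d k(kb)^{j-1}$ seats in total. Its leaves can hold at most $vA$ residents.

**Preference lists of the $z_i$:** For each $i$, add a $[1,1]$ hospital $u_i$ with list $z_i,s_i$, where the new resident $s_i$ lists only $u_i$. For $U\subseteq[D]$, define the profile $P_U$ by
$$z_i:\ y_i,\ p_i,\ u_i\quad(i\in U),\qquad\qquad z_i:\ y_i,\ u_i,\ p_i\quad(i\notin U).$$
All other lists are as described above. The lists respect the bounds $\ell_1$ and $\ell_2$. In part (I), all quotas are at most one.

**Lemma 9.** *If $|U|\ge K-1$, then $P_U$ is admissible and $OPT(P_U)\ge DT+(D-|U|)vA$.*

*Proof.* Use the matching of Lemma 8(c), and assign every $s_i$ to $u_i$.

For $i\in U$, fill each tree hospital of tree $i$ with its owners, and leave the leaves empty. Nobody envies an owner, since the owners head the lists. The only hospital that $z_i$ prefers to $p_i$ is $y_i$, so she has no envy either.

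For $i\notin U$, give $z_i$ and all owners in tree $i$ their first choices. Fill the remaining seats of each tree hospital with its best reserves, and put as many fillers into each leaf as fit. Every matched resident of this tree has her first choice. An unmatched reserve or filler ranks below everyone held by her hospital, so she has no envy. The leaves of this tree hold $vA$ residents.

All lower quotas are met, and the bound follows. ∎

**Lemma 10.** *Let $M$ be feasible and envy-free at $P_U$.*

- *(a) If some leaf of tree $i$ is nonempty, then $M(z_i)=y_i$.*
- *(b) At least $K-1$ indices $i\in U$ satisfy $M(z_i)=p_i$.*

*Proof.* (a) The owner who heads the list of a nonempty leaf is matched to that leaf or to a hospital she prefers. So she is not at the tree hospital that she owns, which she ranks last.

Now let $y$ be any tree hospital that does not hold all its owners. Since $y$ is full, it holds its applicant or a reserve. In both cases the applicant is matched to $y$ or to a hospital she prefers. If $y$ is not the root, she is thus absent from the tree hospital that she owns, and we repeat the argument there. At the root the applicant is $z_i$, whose first choice is $y_i$.

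(b) By feasibility and Lemma 8(a),(b), at least $K-1$ residents $z_i$ are matched to $p_i$. For each of them, $u_i$ must hold $s_i$. If $i\notin U$, then $z_i$ would envy $s_i$. ∎

*Proof of Theorem 3.* Fix a strategy-proof envy-free mechanism. For $|U|\ge K-1$, let
$$\pi(U,i)=\Pr\nolimits_{P_U}[M(z_i)=y_i].$$
We have three facts.

- If $|U|=K-1$ and $i\in U$, then $\pi(U,i)=0$, by Lemma 10(b).
- If $|U|=K-1$ and $i\notin U$, then $\pi(U,i)=\pi(U\cup\{i\},i)$. This follows from (1), since both profiles are admissible and both lists of $z_i$ begin with $y_i$.
- If $|V|=K$, then $\sum_{i\in V}\pi(V,i)\le1$, by Lemma 10(b).

Therefore
$$\sum_{|U|=K-1}\ \sum_{i=1}^D\pi(U,i)=\sum_{|V|=K}\ \sum_{i\in V}\pi(V,i)\le\binom DK .$$
So some $U$ of size $K-1$ satisfies
$$\sum_{i=1}^D\pi(U,i)\le\binom DK\Big/\binom D{K-1}=\frac{D-K+1}{K}\le K.$$

Let $C$ be the number of seats in the counter and in $u_1,\dots,u_D$. It does not depend on $d$. By Lemma 10(a), the expected size at $P_U$ is at most $C+DT+KvA$. By Lemma 9, the ratio is at least
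$$\frac{DT+(D-K)vA}{C+DT+KvA}.$$
As $d\to\infty$, we have $A\to\infty$ and $T/A\to kb/(kb-1)$. Now let $K\to\infty$, recalling that $D=K^2$. The bound tends to
$$1+v\Big(1-\frac1{kb}\Big).$$

In part (I) this equals $b=\ell_1-1$. In part (II) we have $\ell_2-1\le2k+1$, so
$$\frac v{kb}=\frac{\ell_2-1}{k}+\frac1{kb}\le\frac72 .$$
The limit is then at least $v-\frac52=(\ell_1-1)(\ell_2-1)-\frac32$. ∎

### 2.2 Preference lists of arbitrary length

The next market contains $q$ binary choices, and a large matching needs all of them to be right. A mechanism might hope to correlate the choices, so that they are all right with constant probability. Envy-freeness prevents this, because a resident's assignment determines the choices at every level above her.

**The market:** For each $t\in[q]$ there are two residents $a_t^0,a_t^1$ of *level* $t$, and a $[1,1]$ hospital $x_t$ that lists only these two. The other $n-2q$ residents are *fillers*, of level $q+1$.

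For each $w\in\{0,1\}^q$ there is a *block* $H_w$ of $n$ hospitals with quotas $[0,1]$, acceptable to all residents. The master list orders the residents by increasing level. Every profile is admissible: match each $x_t$ to its first choice and nobody else.

**Preference lists:** Fix an order on all block hospitals. Fillers use this order. Let $O_t^c$ be the union of the blocks $H_w$ with $w_t=c$. The resident $a_t^c$ uses one of two lists, with each set written in the fixed order:
$$\text{modest:}\quad O_t^c,\ x_t,\ O_t^{1-c}\qquad\qquad\text{greedy:}\quad O_t^c,\ O_t^{1-c},\ x_t .$$
For $\sigma\in\{0,1,*\}^q$, let $P_\sigma$ be the profile in which $a_t^c$ is greedy exactly when $\sigma_t=c$.

For $\tau\in\{0,1\}^t$ with $t\ge1$, let $E_\tau$ be the event that $a_t^{\tau_t}$ is matched in a block whose index begins with $\tau$. For the empty string, $E_\tau$ is the sure event. We write $w_{\le t}$ for $w_1\cdots w_t$.

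**Lemma 11.** *Let $M$ be feasible and envy-free at $P_\sigma$, and let $0\le t\le q$. Suppose a resident of level greater than $t$ is matched in $H_w$. Then $x_s$ holds $a_s^{1-w_s}$ for every $s\le t$, and $E_{w_{\le t}}$ holds.*

*Proof.* Let $s\le t$. The resident $a_s^{w_s}$ comes earlier in the master list, so she is matched at least as well as that hospital of $H_w$. The hospital lies in $O_s^{w_s}$, which is an initial segment of her list. Hence she is matched in $O_s^{w_s}$, and $x_s$ holds $a_s^{1-w_s}$. This proves the first claim.

The second claim is trivial for $t=0$. For $t\ge1$, we have just seen that $a_t^{w_t}$ is matched in some $H_{w'}$ with $w'_t=w_t$. The first claim, applied to her, shows that $x_s$ holds $a_s^{1-w'_s}$ for all $s<t$. Thus $w'_{\le t}=w_{\le t}$. ∎

**Lemma 12.** *Fix a strategy-proof envy-free mechanism and $0\le t\le q$. The average of $\Pr_{P_w}[E_{w_{\le t}}]$ over $w\in\{0,1\}^q$ is at most $2^{-t}$.*

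*Proof.* Fix a suffix $\rho\in\{0,1\}^{q-t}$. For a binary string $\tau$ of length $j\le t$, let $Q_\tau$ be the profile indexed by $\tau$, followed by $t-j$ stars, followed by $\rho$. Put $g(\tau)=\Pr_{Q_\tau}[E_\tau]$.

Let $j<t$ and $c\in\{0,1\}$. The profiles $Q_\tau$ and $Q_{\tau c}$ differ only in the list of $a_{j+1}^c$. Both of her lists begin with $O_{j+1}^c$ in the same order. By (1), she receives each hospital of this set with the same probability at both profiles. Hence
$$g(\tau c)=\Pr\nolimits_{Q_\tau}[E_{\tau c}].$$

The events $E_{\tau0}$ and $E_{\tau1}$ are disjoint, since $x_{j+1}$ must be filled. Each implies $E_\tau$, by Lemma 11. So $g(\tau0)+g(\tau1)\le g(\tau)$.

By induction, the values $g(\tau)$ with $|\tau|=t$ sum to at most one. Averaging over $\rho$ finishes the proof. ∎

*Proof of Theorem 4.* Let $w\in\{0,1\}^q$. We first show that $OPT(P_w)=n$. Match each $x_t$ to the modest resident $a_t^{1-w_t}$. The only hospitals that she prefers are in $O_t^{1-w_t}$, and we leave these empty. Let all other residents choose their favourite vacant hospital of $H_w$, in master-list order. Each greedy resident prefers her choice to her hospital $x_t$. This matching is feasible and envy-free, and it matches everyone.

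Now let $M$ be any feasible envy-free matching at $P_w$. Suppose a resident of level $t+1$ is matched in a block $H_{w'}$. For each $s\le t$, the greedy resident $a_s^{w_s}$ is not at $x_s$, since she would otherwise envy that resident. Lemma 11 now gives $w'_{\le t}=w_{\le t}$, and shows that $E_{w_{\le t}}$ holds.

At most one resident of each level $1,\dots,q$ is matched in a block. Consequently
$$|M|\le q+\sum_{t=0}^{q-1}\mathbf 1[E_{w_{\le t}}]+(n-2q)\,\mathbf 1[E_w].$$
By Lemma 12, some $w$ has $\mathbb E_{P_w}|M|\le q+2+(n-2q)2^{-q}$.

Finally, let $q=\lfloor\log_2n\rfloor=\log_2n-\phi$, with $0\le\phi<1$. Then $2q\le2^q\le n$. The bound is at most $\log_2n+2+2^\phi-\phi$, and $2^\phi\le1+\phi$. ∎

## 3 Envy-freeness: A strategy-proof mechanism

We use three standard facts about instances without lower quotas.

- **(F1)** The resident-proposing Gale–Shapley algorithm returns the stable matching that is best for every resident, whatever the order of proposals [6]. It is strategy-proof for residents [4, 14].
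- **(F2)** All stable matchings have the same size, and no envy-free matching is larger [10, Section 1 and Lemma 13].
- **(F3)** Adding one resident or one seat raises that size by zero or one.

For (F3), split the hospitals into single seats, let the side of the new agent propose, and let the new agent propose last. This starts a single chain of rejections, which creates at most one additional match and leaves every matched receiver matched.

**Algorithm 1** (Krishnapriya et al. [11], with residents proposing).

1. Run the Gale–Shapley algorithm with upper quotas $q^-$. Let $M_0$ be the result, and let $B$ be the set of matched residents.
2. Say that $r\in B$ *claims* $h$ if she prefers $h$ to $M_0(r)$. Remove $B$, and delete each edge $(r',h)$ for which $h$ prefers one of its claimants to $r'$.
3. Run the Gale–Shapley algorithm on what remains, with upper quotas $q^+-q^-$. Let $M_1$ be the result, and return $M_0\cup M_1$.

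At an admissible profile, $M_0$ meets every lower quota exactly [16]. The output is then a feasible, maximal envy-free matching [11, Theorem 2].

**Lemma 13.** *Algorithm 1 is strategy-proof.*

*Proof.* Let admissible profiles $P$ and $P'$ differ only in the list of $r$. Write $M_0$ and $M'_0$ for the results of Step 1. Under both lists, $r$ prefers every acceptable hospital to being unmatched. By (F1), she is therefore matched in both $M_0$ and $M'_0$, or in neither. In the first case her assignment is final, and (F1) applies.

In the second case, whether she blocks $M_0$ or $M'_0$ does not depend on her order. So both matchings are stable for Step 1 at both profiles. Resident-optimality gives $M_0=M'_0$. The two instances in Step 3 then differ only in her order, and (F1) applies again. ∎

*Proof of Theorem 5.* It remains to bound the ratio. Let $L=|M_0|=|B|$. By (F2), it suffices to compare $L+|M_1|$ with the size of a stable matching $M_s$ under the upper quotas $q^+$.

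There are at most $(\ell_1-1)L$ claims, and each deletes at most $\ell_2-1$ edges. Let $Z$ be the set of residents outside $B$ who lose an edge. Then $|Z|\le(\ell_1-1)(\ell_2-1)L$.

From the original instance, remove $B$, $Z$, and $q^-(h)$ seats of each hospital $h$. What remains is the instance of Step 3 with $Z$ removed. By (F3),
$$|M_s|\le2L+|Z|+|M_1|\le\big((\ell_1-1)(\ell_2-1)+2\big)(L+|M_1|).$$

When quotas are at most one, remove instead the at most $\ell_1L$ hospitals adjacent to $B$. These include all claimed hospitals and all hospitals with a positive lower quota. Apart from isolated residents, what remains is the instance of Step 3 with some hospitals removed. By (F3), $|M_s|\le\ell_1L+|M_1|$. This recovers the ratio $\ell_1$ of [10].

Finally, if $L\ge1$, the ratio is at most $n$. If $L=0$, the output is stable and hence optimal. ∎

## 4 Relaxed Stability

### 4.1 Lower bounds on the size

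**The market:** Fix $1\le k<m$. There are $m$ *main* residents and $m-k$ fillers. Hospital $x$ has quotas $[k,k]$, and hospitals $g,h$ have quotas $[0,m-k]$. Main residents are acceptable to all three. Fillers are acceptable only to $h$, which ranks them last.

**Preference lists:** For a set $S$ of main residents, define the profile $P_S$ by
$$r:\ g,\ h,\ x\quad(r\in S),\qquad\qquad r:\ h,\ g,\ x\quad(r\notin S).$$

**Lemma 14.** *Every feasible relaxed stable matching at $P_S$ matches all main residents and has size $m+|S\setminus M(x)|$. If $|S|=m-k$, then $OPT(P_S)=2m-k$.*

*Proof.* Exactly $m-k$ main residents are outside $M(x)$, and none of them may block. Each gets her first choice, since otherwise that hospital would have a vacant seat or hold a filler. This leaves $|S\setminus M(x)|\le m-k$ seats at $h$. Fillers take all these seats, because an unmatched filler may not block.

If $|S|=m-k$, assign $S$ to $g$, the other main residents to $x$, and all fillers to $h$. Everyone is matched, and only the $k$ residents at $x$ can block. ∎

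**Lemma 15.** *For every strategy-proof relaxed stable mechanism, some $S$ of size $m-k$ satisfies $\mathbb E_{P_S}|M|\le m+(m-k)^2/m$.*

*Proof.* Let $\alpha_j$ be the average of $\Pr_{P_S}[M(r)=x]$ over all $S$ of size $j$ and all $r\in S$. Define $\beta_j$ in the same way for main residents $r\notin S$.

The set $\{g,h\}$ is an initial segment of both possible lists, and main residents are always matched. Hence (1) gives $\alpha_{j+1}=\beta_j$.

Since $x$ holds exactly $k$ residents, we have $\beta_0=k/m$ and $j\alpha_j+(m-j)\beta_j=k$ for $1\le j<m$. By induction, $\alpha_j=k/m$ for all $j\ge1$.

By Lemma 14, the expected size averaged over sets of size $m-k$ is $m+(m-k)(1-k/m)$. ∎

*Proof of Theorem 6(I)–(III).* For (I), take $m=2$ and $k=1$. Some profile has $OPT=3$ and expected size at most $5/2$. A deterministic mechanism matches at most two residents there.

For (II), put $\lambda=(m-k)/m$. The ratio is at least $(1+\lambda)/(1+\lambda^2)$. This tends to $(1+\sqrt2)/2$ as $\lambda\to\sqrt2-1$.

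For (III), take $k\le\min\{\frac12,\varepsilon\}\,m$, and let $S$ be as in Lemma 15. The stable matching assigns $S$ to $g$, and fills $h$ with the other $k$ main residents and $m-2k$ fillers. Thus $|M_s|=2(m-k)$ and $OPT=|M_s|+k$. On the other hand,
$$\mathbb E|M|\le m+\frac{(m-k)^2}{m}=|M_s|+\frac{k^2}{m}\le|M_s|+\varepsilon k.\qquad∎$$

### 4.2 A lower bound on the number of blocking residents

$$
\begin{array}{ll}
z:\ h,\ e,\ g\qquad\qquad & [0,1]\ h:\ u,\ c_1,\dots,c_{n-2},\ z\\
u:\ e,\ h & [0,1]\ e:\ z,\ u\\
c_i:\ h,\ y_i & [0,1]\ g:\ z\\
 & [1,1]\ y_i:\ c_i
\end{array}
$$

*Figure 2. The profile $P$, where $i$ ranges over $[n-2]$.*

*Proof of Theorem 6(IV).* At the profile $P$ of Fig. 2, assign $z$ to $e$, $u$ to $h$, and each $c_i$ to $y_i$. This matching is feasible and stable.

Let $P'$ change the list of $z$ to $h,g,e$. In any feasible relaxed stable matching at $P'$, each $c_i$ is at $y_i$, and neither $z$ nor $u$ blocks. Since $z$ is the only resident acceptable to $g$, she gets $g$ or $h$. Then $u$ gets $e$, as she would otherwise block with it. Now only $z$ can occupy $h$, and she would block if it were empty. So $z$ gets $h$ at $P'$ with probability one.

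By (1), she also gets $h$ at $P$ with probability one. Every $c_i$ is then at $y_i$ and envies her. ∎

### 4.3 The $\frac32$-approximation algorithm is strategy-proof

We recall the algorithm of [10], which was inspired by Király's algorithm [9]. It starts from a matching $M_0$ with $|M_0(h)|=q^-(h)$ for all $h$. The residents matched in $M_0$ have level zero and stay in place. The others have level one and propose down their lists.

A hospital with a vacant seat accepts a proposal. A full hospital that holds a level-zero resident accepts the proposal and evicts one such resident. She moves to level one and starts proposing from the top of her list. Any other full hospital rejects the worst among its residents and the proposer.

We fix $M_0$, and the order in which each hospital evicts its level-zero residents, independently of the profile.

*Proof of Theorem 7.* We build an auxiliary instance without lower quotas. For each $r$ matched in $M_0$, add a resident $d_r$ and a hospital $e_r$ of upper quota one:
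$$d_r:\ M_0(r),\ e_r\qquad\qquad e_r:\ d_r,\ r .$$
Put $e_r$ at the top of the list of $r$. Each original hospital ranks its new residents last, in reverse order of eviction.

Run the Gale–Shapley algorithm, beginning with the first proposals of all $d_r$ and all $r$ matched in $M_0$. A level-zero resident $r$ is now represented by the pairs $(d_r,M_0(r))$ and $(r,e_r)$.

A full hospital rejects its new residents before any original resident. A rejected $d_r$ displaces $r$ from $e_r$, and $r$ then begins her original list. So this run reproduces the algorithm step by step. A resident who ends at $e_r$ receives $M_0(r)$, and every other original resident has the same outcome in both runs.

Since $e_r$ heads the list of $r$ whatever she reports, (F1) shows that her report cannot affect whether she ends at $e_r$. If she does, her hospital is $M_0(r)$ under every report. If she does not, or if she is unmatched in $M_0$, then (F1) shows that misreporting cannot improve her outcome. ∎

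## 5 Discussion

For envy-freeness, the guarantees of [10] are within lower-order terms of the best that strategy-proof mechanisms can achieve, even with randomization and unlimited time. It remains to close the additive gaps between Theorems 3 and 5, and to treat lists of length two. We also do not know whether $\log_2n+3$ in Theorem 4 can be replaced by a constant in some other market.

For relaxed stability, our tight bound of $3/2$ concerns deterministic mechanisms and comes from a three-resident market. We have not shown that it persists for arbitrarily large optima. For randomized mechanisms, the best ratio lies between $(1+\sqrt2)/2$ and $3/2$, and its value is open.

All our lower bounds concern incentives. They do not restrict algorithms that are simply given the true lists.

## References

1. N. Alon, F. Fischer, A. Procaccia, M. Tennenholtz. Sum of us: strategyproof selection from the selectors. TARK 2011.
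2. S.-H. Cho, K. Kimura, K. Liu, K.-g. Liu, Z. Liu, Z. Sun, K. Yahiro, M. Yokoo. Fairness and efficiency trade-off in two-sided matching. arXiv:2402.01084.
3. G. Csáji. A simple 1.5-approximation algorithm for a wide range of Max-SMTI problems. arXiv:2304.02558.
4. L. E. Dubins, D. A. Freedman. Machiavelli and the Gale–Shapley algorithm. *Amer. Math. Monthly* 88(7), 1981.
5. D. Fragiadakis, A. Iwasaki, P. Troyan, S. Ueda, M. Yokoo. Strategyproof matching with minimum quotas. *ACM Trans. Econ. Comput.* 4(1), 2016.
6. D. Gale, L. S. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly* 69(1), 1962.
7. H. Goko, K. Makino, S. Miyazaki, Y. Yokoi. Maximally satisfying lower quotas in the Hospitals/Residents problem with ties. arXiv:2105.03093.
8. K. Hamada, S. Miyazaki, H. Yanagisawa. Strategy-proof approximation algorithms for the stable marriage problem with ties and incomplete lists. arXiv:1902.05678.
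9. Z. Király. Linear time local approximation algorithm for maximum stable marriage. *Algorithms* 6(3), 2013.
10. P. Krishnaa, G. Limaye, M. Nasre, P. Nimbhorkar. Envy-freeness and relaxed stability under lower quotas. arXiv:1910.07159.
11. Krishnapriya A M, M. Nasre, P. Nimbhorkar, A. Rawat. How good are popular matchings? arXiv:1805.01311.
12. G. Limaye. Envy-freeness and relaxed stability for lower-quotas: a parameterized perspective. arXiv:2106.09917.
13. M. Nasre, P. Nimbhorkar, K. Ranjan. Critical relaxed-stable matchings with ties in the many-to-many setting. arXiv:2303.12325.
14. A. E. Roth. The economics of matching: stability and incentives. *Math. Oper. Res.* 7(4), 1982.
15. A. Subramanian. A new approach to stable matching problems. *SIAM J. Comput.* 23(4), 1994.
16. Y. Yokoi. Envy-free matchings with lower quotas. *Algorithmica* 82, 2020. arXiv:1704.04888.
17. Y. Yokoi. An approximation algorithm for maximum stable matching with ties and constraints. arXiv:2107.03076.
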